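\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\U}{\mathcal U}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathcal R}
\newcommand{\J}{\mathcal J}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}

\title[Products of truncated, asymptotically free Haar unitary matrices]
{Limiting spectral distributions of the product of truncated,
asymptotically free Haar unitary matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix $k\ge2$, let $\frac nm\to\alpha\in(1,\infty)$, and multiply the
$m\times m$ corners of $k$ Haar unitary matrices of order $n$. We assume that
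these matrices and the truncating projection are asymptotically free, but we
do not assume independence. We find every limiting spectral distribution $\nu$
that the product can have. We also show that the least mutual information
needed to produce $\nu$, divided by $m^2$, tends to
$\Sigma(\mu_k)-\Sigma(\nu)$. Here $\mu_k$ is the limit in the independent case
and $\Sigma(\nu)=\iint\log|z-w|\,d\nu(z)\,d\nu(w)$.
\end{abstract}

\maketitle

\section{Introduction and main results}

Write $\U_n$ for the unitary group of order $n$. A \emph{Haar unitary matrix}
is a random element of $\U_n$ whose law is the Haar probability measure. The
\emph{empirical spectral distribution} (ESD) $\mu_X$ of an $m\times m$ matrix
$X$ gives mass $1/m$ to each eigenvalue. If the ESDs of a sequence of random
matrices converge weakly in probability to a non-random measure, we call it
their \emph{limiting spectral distribution} (LSD).

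Fix $k\ge2$ and $1<\alpha<\infty$, and let $n/m\to\alpha$. Take $n\times n$
Haar unitary matrices $U^{(1)},\ldots,U^{(k)}$, let $A^{(i)}$ be the
$m\times m$ upper left block of $U^{(i)}$, and put
$$M=A^{(1)}\cdots A^{(k)}.$$
For independent $U^{(i)}$, Adhikari and Bose \cite{AB} identified the LSD
$\mu_k$ of $M$ (see also \cite{ARRS,JQ}). It is rotationally invariant, and
its squared radius is distributed as $(x/(\alpha-1+x))^k$ with $x$ uniform on
$[0,1]$. They use asymptotic freeness to compute the Brown measure of the
$*$-limit of $M$, and then invoke the single ring theorem \cite{GKZ} to equate
this measure with the LSD.

We determine what remains of this result when independence is dropped and
freeness is kept. Let $Q$ be the projection onto the first $m$ coordinates.
Call $(U^{(1)},\ldots,U^{(k)})$ an \emph{asymptotically free Haar tuple} if each
$U^{(i)}$ is exactly Haar distributed and $(U^{(1)},\ldots,U^{(k)},Q)$
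converges in $*$-distribution, in probability, to a $*$-free family
$(u_1,\ldots,u_k,q)$. Its \emph{mutual information} $\MI_n$ is the relative
entropy of its joint law with respect to the product of the Haar measures.
For all such tuples $M$ has the same $*$-limit, with Brown measure $\mu_k$.

Let $\mathcal P$ be the set of probability measures on the closed unit disc.
For $\nu\in\mathcal P$ put
$$\Phi_\nu(z)=\int\log|z-w|\,d\nu(w),\qquad \Sigma(\nu)=\int\Phi_\nu\,d\nu .$$
We write $\nu\preceq\mu$ if $\Phi_\nu\le\Phi_\mu$ on $\mathbb C$ and
$\Phi_\nu(0)=\Phi_\mu(0)$.

\begin{theorem}\label{thm:main}
Let $k\ge2$, $n/m\to\alpha\in(1,\infty)$ and $\nu\in\mathcal P$.
\begin{enumerate}
\item[(i)] If $M$ has LSD $\nu$ for some asymptotically free Haar tuple, then
$\nu\preceq\mu_k$ and
$$\liminf_{n\to\infty}\frac{\MI_n}{m^2}\ge\Sigma(\mu_k)-\Sigma(\nu).$$
\item[(ii)] If $\nu\preceq\mu_k$, then there is an asymptotically free Haar
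tuple for which $M$ has LSD $\nu$ and
$$\lim_{n\to\infty}\frac{\MI_n}{m^2}=\Sigma(\mu_k)-\Sigma(\nu)\in[0,\infty].$$
Its first $k-1$ members are independent, and so are its last $k-1$ members.
\end{enumerate}
\end{theorem}

Thus $o(m^2)$ is exactly the amount of dependence that the result of \cite{AB}
tolerates.

\begin{corollary}\label{cor}
Consider asymptotically free Haar tuples as in Theorem \ref{thm:main}.
\begin{enumerate}
\item[(i)] If $\MI_n=o(m^2)$, then the LSD of $M$ exists and is $\mu_k$.
\item[(ii)] Let $\theta>0$. Among the LSDs $\nu$ that occur with
$\MI_n\le(\theta+o(1))m^2$, some are not rotationally invariant. All of them
satisfy $\int|\Phi_\nu-\Phi_{\mu_k}|\,d\mu_k\le\theta/2$, and the constant
$1/2$ is optimal as $\theta\to0$.
\item[(iii)] The uniform distribution on the circle of radius
$\big((\alpha-1)^{\alpha-1}\alpha^{-\alpha}\big)^{k/2}$ occurs as an LSD. For
this LSD the least possible limit of $\MI_n/m^2$ is
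$$\frac{k(\alpha-1)}2\Big(\alpha\log\frac{\alpha}{\alpha-1}-1\Big).$$
\end{enumerate}
\end{corollary}

These results rest on a computation for bi-unitarily invariant matrices: we
find the probability that the $*$-moments are the typical ones while the ESD is
not the Brown measure. Let $B_m$ be non-random invertible $m\times m$ matrices
with $\|B_m\|\le1$. Assume that their singular value distributions converge
weakly to a measure $\sigma$, and that
$$\frac1m\log|\det B_m|\to\int\log s\,d\sigma(s)>-\infty.$$
We refer to these conditions as Assumption (A). Let $a=ub$, where $u$ is a Haar
unitary element and $b\ge0$ is free from $u$ with law $\sigma$. Let $\mu$ be
the Brown measure of $a$, and put
$$\J(\nu)=\begin{cases}\Sigma(\mu)-\Sigma(\nu)&\text{if }\nu\preceq\mu,\\
\infty&\text{otherwise.}\end{cases}$$
The distances $d$ and $d_*$, defined in Section 2, describe weak convergence
and convergence in $*$-distribution respectively.

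\begin{theorem}\label{thm:ld}
Assume (A) and let $W$ be an $m\times m$ Haar unitary matrix. For every
$\nu\in\mathcal P$,
$$\lim_{\e\downarrow0}\,\limsup_{m\to\infty}\frac1{m^2}
\log\P\big(d_*(WB_m,a)<\e,\ d(\mu_{WB_m},\nu)<\e\big)=-\J(\nu),$$
and the same holds with $\liminf$ in place of $\limsup$.
\end{theorem}

It is classical that $*$-convergence does not determine the LSD; the nilpotent
Jordan block is the usual example. The single ring theorem \cite{GKZ,RV,HZ}
says that for $WB_m$ a discrepancy has probability tending to zero. Two works
are closer to ours. Petz and R\'effy \cite{PR} proved a large deviation
principle for the ESD of one truncation, with no constraint on the
$*$-moments. For measures carried by the limiting disc their rate is the
quadratic term in \eqref{eq:J} below, and it lacks the linear term.
\'Sniady \cite{Sn2} showed that the microstates free entropy of an operator is
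unchanged if the eigenvalues of the microstates must follow its Brown measure.
Theorem \ref{thm:ld} gives, for fixed singular values, the exact loss for every
other eigenvalue distribution.

Our upper bound builds on the random regularization idea of Haagerup and
\'Sniady (see \cite{Sn1,Sn2}). Lemma \ref{lem:schur} is a block form of an
integration formula of Dedieu and Shub \cite{DS}. The rank one step in Lemma
\ref{lem:move} is pole placement, familiar from control theory \cite{Wo}.

\section{Preliminaries}

We refer to \cite{HP,NS} for free probability. Let $\vp_m=\frac1m\mathrm{Tr}$
and $\|X\|_2=\vp_m(X^*X)^{1/2}$, and let $\vp$ denote the limiting trace. Fix
an enumeration $w_1,w_2,\ldots$ of the $*$-monomials and put
$$d_*(X,a)=\sum_j2^{-j}\,|\vp_m(w_j(X))-\vp(w_j(a))|.$$
The same formula is used for tuples. On contractions, $d_*$ is uniformly
continuous for $\|\cdot\|_2$, uniformly in the dimension.

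For an $m\times m$ matrix $X$ and $t>0$ let
$F_t(X)=\frac1{2m}\log\det(X^*X+t^2)$. Likewise let
$F_t(a)=\frac12\vp(\log(a^*a+t^2))$. If $X_m$ are contractions and
$d_*(X_m,a)\to0$, then polynomial approximation shows that
$F_t(z-X_m)\to F_t(z-a)$ locally uniformly in $z$. The \emph{Brown measure}
$\mu$ of $a$ is characterized by (see \cite{Br})
$$\Phi_\mu(z)=\inf_{t>0}F_t(z-a).$$
For $a=ub$ as in (A), $\mu$ is rotationally invariant, so
$\Phi_\mu(z)=\int\log\max(|z|,|w|)\,d\mu(w)$. Also
$\Phi_\mu(0)=\int\log s\,d\sigma>-\infty$. Hence $\Phi_\mu$ is continuous and
non-decreasing in $|z|$, and $\Sigma(\mu)$ is finite.

We equip the compact space $\mathcal P$ with the $1$-Wasserstein distance $d$.
For $0<\kappa<1$ put
$$\Phi^\kappa_\nu(z)=\int\log\max(|z-w|,\kappa)\,d\nu(w),\qquad
\Sigma^\kappa(\nu)=\int\Phi^\kappa_\nu\,d\nu.$$
Then $\Phi_\nu^\kappa(z)$ is the mean of $\Phi_\nu$ over the circle of radius
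$\kappa$ about $z$. Both quantities are continuous in $(\nu,z)$, and they
decrease to $\Phi_\nu(z)$ and $\Sigma(\nu)$ as $\kappa\downarrow0$. So the
latter are upper semicontinuous.

We write $\rho_N\leadsto\rho$ if $\rho_N\to\rho$ in $\mathcal P$ and
$\Phi_{\rho_N}(0)\to\Phi_\rho(0)>-\infty$. Since
$\int\log^+(\kappa/|z|)\,d\rho_N=\Phi^\kappa_{\rho_N}(0)-\Phi_{\rho_N}(0)$,
this implies
\begin{equation}\label{eq:ui}
\lim_{\kappa\downarrow0}\limsup_{N\to\infty}
\int\log^+(\kappa/|z|)\,d\rho_N(z)=0.
\end{equation}

Finally, let $G$ be an $L\times L$ Haar unitary matrix and $0<r<1$. We call
the unitary matrix
$$P=(I+rG)^{-1}(G+rI)$$
an \emph{$r$-Poisson matrix}. If $G$ is replaced by $\zeta G$, then $P$ is
holomorphic in $|\zeta|\le1$, equals $rI$ at $\zeta=0$, and keeps its law when
$|\zeta|=1$. Therefore, for every polynomial $f$ in the matrix entries,
\begin{equation}\label{eq:poisson}
\E\log|f(P)|\ge\log|f(rI)|,\qquad \E P=rI,\qquad \E\|P-I\|_2^2=2(1-r).
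\end{equation}
The same holds for a direct sum of independent $r$-Poisson matrices.

\section{Proofs}

The following known results will be needed.

\begin{fact}[{\cite[Theorem 23.13]{NS}, \cite[Section 4.3]{HP}}]\label{ft:free}
Independent Haar unitary matrices, together with a bounded non-random family
that converges in $*$-distribution, converge jointly in $*$-distribution almost
surely. In the limit the unitaries are $*$-free from each other and from that
family.
\end{fact}

\begin{fact}[{\cite[Lemma I.1.8]{ST}}]\label{ft:energy}
If $\nu,\mu\in\mathcal P$ have finite $\Sigma$, then
$\Sigma(\nu-\mu):=\Sigma(\nu)-2\int\Phi_\nu\,d\mu+\Sigma(\mu)\le0$, with
equality only when $\nu=\mu$.
\end{fact}

\begin{fact}[\cite{Hua}]\label{ft:hua}
An $L\times L$ $r$-Poisson matrix has density
$(1-r^2)^{L^2}|\det(I-rP)|^{-2L}$ with respect to Haar measure. This density is
at most $\big(\frac{1+r}{1-r}\big)^{L^2}$.
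\end{fact}

\begin{fact}[{\cite[Theorem VIII.1.5]{Bh}}]\label{ft:match}
The eigenvalues of two $L\times L$ contractions $X,Y$ can be paired so that
each pair is at distance at most $8\|X-Y\|^{1/L}$.
\end{fact}

\begin{fact}\label{ft:beta}
If $A$ is a $p\times j$ corner of an $L\times L$ Haar unitary matrix and
$j\le p$, then $\det(A^*A)$ is a product of independent
$\mathrm{Beta}(p-j+i,L-p)$ variables, $i=1,\ldots,j$. (They are the squared
lengths produced by the Gram--Schmidt process on the columns of $A$.)
\end{fact}

For $\nu\preceq\mu$ with $\Sigma(\nu)>-\infty$ we have
\begin{equation}\label{eq:J}
\J(\nu)=2\int(\Phi_\mu-\Phi_\nu)\,d\mu-\Sigma(\nu-\mu).
\end{equation}
By Fact \ref{ft:energy}, $\J(\nu)>0$ for all $\nu\ne\mu$.

We first bring $WB_m$ to block triangular form (Lemma \ref{lem:schur}). When
the diagonal blocks are small, they can be rotated at a negligible cost in
volume, and only a Vandermonde factor changes. Rotating them so that the ESD
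moves from $\nu$ towards $\mu$ gives the upper bound (Lemma \ref{lem:upper}).
Moving it from $\mu$ to $\nu$ gives the lower bound (Lemma \ref{lem:lower}).

All the asymptotic statements below hold along any sequence of dimensions
tending to infinity. So an $o(1)$ term obtained for an arbitrary sequence of
choices is uniform over those choices.

Let $m=L_1+\cdots+L_K$, and let $\HH=\U_{L_1}\times\cdots\times\U_{L_K}$ be the
group of block diagonal unitary matrices. For a block upper triangular $T$ with
diagonal blocks $T_1,\ldots,T_K$ put
$$\RR(T)=\prod_{i<j}\ \prod_{\lambda\in\mathrm{spec}\,T_i}\
\prod_{\lambda'\in\mathrm{spec}\,T_j}|\lambda-\lambda'|^2 ,$$
with eigenvalues counted with multiplicity. This is the squared modulus of a
product of resultants, hence of a polynomial in the entries of $T$. Adding the
pairs that lie in the same block gives
\begin{equation}\label{eq:R}
\log\RR(T)\le m^2\,\Sigma^\kappa(\mu_T)+\log(1/\kappa)\sum_iL_i^2 .
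\end{equation}

Fix an invertible $B$. For $V\in\U_m$ write $BV=O_VR_V$, with $O_V$ unitary and
$R_V$ upper triangular with positive diagonal. For $D\in\HH$ put
$$W(V,D)=VDO_V^*,\qquad\text{so that}\qquad W(V,D)B=V(DR_V)V^*.$$
We write $dV$ and $dD$ for the Haar probability measures.

\begin{lemma}\label{lem:schur}
There is a function $g>0$ such that $g(V)\RR(DR_V)\,dV\,dD$ is a probability
measure on $\U_m\times\HH$. Under it $W=W(V,D)$ is Haar distributed. Given $W$,
the eigenvalues of $WB$ are allocated uniformly at random to the diagonal
blocks of $DR_V$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:schur}]
Consider the manifold of pairs $(W,\mathcal F)$, where $\mathcal F$ is a flag
with steps $L_1,\ldots,L_K$ that is invariant under $WB$. The flag spanned by
the block columns of $V$ is invariant exactly when $W=W(V,D)$ for some
$D\in\HH$. Give this manifold the image of $dV\,dD$.

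If $WB$ has simple spectrum, then $W$ has $m!/(L_1!\cdots L_K!)$ preimages
under $(W,\mathcal F)\mapsto W$, one for each allocation. This is the case for
almost every $W$, because the discriminant is real analytic in $W$ and is
non-zero at $W(V,D)$ for a suitable diagonal $D$. By the area formula, it
suffices to show that the Jacobian of this map is $\RR(DR_V)$ times a positive
function of $V$.

Move $V$ to $Ve^{tX}$ and $D$ to $e^{tY}D$. Here $X$ and $Y$ are
skew-Hermitian, $X$ has zero diagonal blocks, and $Y$ is block diagonal. With
$N=O_V^*\dot O_V$ we get
$$V^*\dot WW^*V=X+Y-DND^*,\qquad N=R_VXR_V^{-1}-\dot R_VR_V^{-1}.$$
Let $T=DR_V$, and let a subscript minus denote the part below the diagonal
blocks. The block diagonal part of $V^*\dot WW^*V$ is $Y$ plus a function of
$X$, and its lower part is $X_--(TX_-T^{-1})_-$. This complex linear map of
$X_-$ has the eigenvalues $1-\lambda'/\lambda$, where
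$\lambda\in\mathrm{spec}\,T_i$, $\lambda'\in\mathrm{spec}\,T_j$ and $i<j$. Up
to a constant, the Jacobian is therefore
$$\prod|1-\lambda'/\lambda|^2
=\RR(T)\prod_i|\det T_i|^{-2(L_{i+1}+\cdots+L_K)}.$$
The numbers $|\det T_i|$ do not depend on $D$, which proves the lemma.
\end{proof}

The upper bound uses two inequalities for determinants.

\begin{lemma}\label{lem:det}
(a) Let $X,Y$ be $L\times L$ matrices with $X^*X+Y^*Y$ invertible, let $G$ be
Haar unitary, and let $0<\eta<1$. Then
$$\E\log|\det(X+GY)|\ge\tfrac12\log\det(X^*X+\eta^4Y^*Y)-2\eta^2L.$$
(b) Let $X$ be an $m\times m$ block upper triangular matrix with $K$ diagonal
blocks and $\|X\|\le2$. Let $X^\circ$ be its block diagonal part. For $t>0$ and
$0<s\le\frac12$,
$$F_t(X^\circ)\ge F_{ts^K}(X)-\log(1+4s/t).$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:det}]
(a) By the CS decomposition, $X=O_1\,\mathrm{diag}(c_i)\,N$ and
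$Y=O_2\,\mathrm{diag}(s_i)\,N$, with $O_1,O_2$ unitary, $N$ invertible and
$c_i,s_i\ge0$. So we may assume $X=\mathrm{diag}(c_i)$ and
$Y=\mathrm{diag}(s_i)$.

Multiplying the columns of $G$ by independent uniform phases $\zeta_i$ does not
change its law. The determinant is affine in each $\zeta_i$, and the mean of
$\log|x+y\zeta|$ over the unit circle is $\log\max(|x|,|y|)$. Hence the mean of
$\log|\det|$ over the phases is at least the logarithm of the modulus of any
coefficient. Take the coefficient of $\prod_{i\in J}\zeta_i$, where
$J=\{i:\eta s_i>c_i\}$. This gives
$$\E\log|\det(X+GY)|\ge\sum_{i\notin J}\log c_i+\sum_{i\in J}\log s_i
+\E\log|\det G_{JJ}|.$$
Let $j=|J|$. By Fact \ref{ft:beta} and the inequality $x\log(x/y)\ge-y/e$,
$$\E\log|\det G_{JJ}|^2=-\sum_{i=1}^j\sum_{h=i}^{i+L-j-1}\frac1h
\ge-j+\log\frac{j!}{L^j}\ge j\log\frac j{e^2L}\ge2j\log\eta-e\eta^2L.$$
Thus $\E\log|\det(X+GY)|\ge\sum_i\log\max(c_i,\eta s_i)-\frac e2\eta^2L$. It
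remains to use $c^2+\eta^4s^2\le(1+\eta^2)\max(c,\eta s)^2$.

(b) Let $S=\bigoplus_is^iI_{L_i}$ and $X'=S^{-1}XS$. The $j$th block
superdiagonal is multiplied by $s^j$, so $\|X'-X^\circ\|\le4s$. Hence
$X'^*X'+t^2\le(1+4s/t)^2(X^{\circ*}X^\circ+t^2)$, and
$F_t(X')\le F_t(X^\circ)+\log(1+4s/t)$. By the Cauchy--Binet formula,
$$\det(X^*X+\tau^2)=\sum_{|J|=|J'|}\tau^{2(m-|J|)}|\det X_{JJ'}|^2 .$$
The minor $\det X_{JJ'}$ equals $\det X'_{JJ'}$ times
$\prod_{i\notin J'}S_{ii}/\prod_{i\notin J}S_{ii}$, and this factor is at most
$s^{-K(m-|J|)}$. Taking $\tau=ts^K$ gives $F_{ts^K}(X)\le F_t(X')$.
\end{proof}

\begin{lemma}\label{lem:upper}
Assume (A). Let $\nu\in\mathcal P$, $\e_m\to0$ and
$$\mathcal E_m=\{W\in\U_m:\ d_*(WB_m,a)\le\e_m,\ d(\mu_{WB_m},\nu)\le\e_m\}.$$
If $\mathcal E_m$ is non-empty for infinitely many $m$, then $\nu\preceq\mu$.
In every case, for Haar distributed $W$,
$$\limsup_{m\to\infty} m^{-2}\log\P(W\in\mathcal E_m)\le-\J(\nu).$$
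\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
Let $X=WB_m$ with $W\in\mathcal E_m$. Average the inequality
$\Phi_{\mu_X}(w)\le F_t(w-X)$ over the circle $|w-z|=\kappa$. Letting
$m\to\infty$, then $\kappa\to0$ and then $t\to0$ gives
$\Phi_\nu(z)\le\Phi_\mu(z)$. By upper semicontinuity,
$\Phi_\nu(0)\ge\lim\frac1m\log|\det B_m|=\Phi_\mu(0)$. So $\nu\preceq\mu$, and
we assume this from now on.

Fix $K$ and $0<r<1$, and use Lemma \ref{lem:schur} with all $L_i\le2m/K$. Given
$V$, the matrix $D$ has density $\RR(DR_V)/Z(V)$, where
$Z(V)=\int\RR(DR_V)\,dD$. Take any sequence of pairs with
$W(V,D)\in\mathcal E_m$, and put $T=DR_V$. We shall bound
$Z(V)=\int\RR(D'T)\,dD'$ from below.

Let $D'=\bigoplus_i\omega_iP_i$, where the $P_i$ are $r$-Poisson matrices, the
$\omega_i$ are uniform phases, and all are independent. The measures
$\rho_i=\E\,\mu_{\omega_iP_iT_i}$ and $\rho=\sum_i\frac{L_i}m\rho_i$ are
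rotationally invariant. We claim that
\begin{equation}\label{eq:pot}
\Phi_\rho(z)\ge\Phi_\mu(z)+\log r-o(1)\qquad\text{uniformly for }|z|\le1.
\end{equation}

Fix $\delta,\eta\in(0,\frac12)$ and suppose first that $\delta\le|z|\le1$. With
$X=z-rT_i$ and $Y=rz-T_i$ we have
$$z-P_iT_i=(I+rG)^{-1}(X+GY),\qquad X-rY=(1-r^2)z .$$
The second identity gives $X^*X+Y^*Y\ge(1-r^2)^2\delta^2/2$. Hence
$$X^*X+\eta^4Y^*Y\ge(1-\eta^4)(X^*X+t^2),\qquad t=\eta^2(1-r^2)\delta/2.$$
Since $\E\log|\det(I+rG)|=0$, the two parts of Lemma \ref{lem:det} yield
\begin{align*}
\frac1m\sum_i\E\log|\det(z-P_iT_i)|&\ge F_t(z-rT^\circ)-3\eta^2\\
&\ge F_{ts^K}(z-rT)-\log(1+4s/t)-3\eta^2 .
\end{align*}
As $d_*(T,a)\to0$, the first term on the right converges uniformly in $z$ to
$$F_{ts^K}(z-ra)\ge\log r+\Phi_\mu(z/r)\ge\log r+\Phi_\mu(z).$$
Now let $s\to0$ and then $\eta\to0$. The phases $\omega_i$ only average the
left side over the circle of radius $|z|$. This proves \eqref{eq:pot} for
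$|z|\ge\delta$. For $|z|\le\delta$ we have
$\Phi_\rho(z)\ge\Phi_\rho(0)=\frac1m\log|\det B_m|\to\Phi_\mu(0)$. Since
$\Phi_\mu$ is continuous and $\delta$ is arbitrary, \eqref{eq:pot} follows.

Using \eqref{eq:pot} twice, with $\int\Phi_\mu\,d\rho=\int\Phi_\rho\,d\mu$ in
between, we get $\Sigma(\rho)\ge\Sigma(\mu)+2\log r-o(1)$. Rotational
invariance gives $\Sigma(\rho_i)\le0$. So, by independence of the blocks,
$$\E\log\RR(D'T)=\sum_{i\ne j}L_iL_j\int\Phi_{\rho_i}\,d\rho_j
\ge m^2\Sigma(\rho).$$
Fact \ref{ft:hua} and Jensen's inequality now give
$$\frac1{m^2}\log Z(V)\ge\Sigma(\mu)+2\log r-\frac2K\log\frac{1+r}{1-r}-o(1).$$
This holds uniformly over all $V$ for which some $W(V,D)$ lies in
$\mathcal E_m$. For every such $D$, \eqref{eq:R} gives
$$\frac1{m^2}\log\RR(DR_V)\le\Sigma^\kappa(\nu)+\frac2K\log\frac1\kappa+o(1).$$
The difference of the two right sides bounds
$m^{-2}\log\P(W\in\mathcal E_m\mid V)$. Let $m\to\infty$, then $K\to\infty$,
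and finally $r\to1$ and $\kappa\to0$.
\end{proof}

A diagonal argument turns Lemma \ref{lem:upper} into the upper bound of Theorem
\ref{thm:ld}. Recall that $\J>0$ away from $\mu$, that $\mathcal P$ is compact,
and that $d_*(WB_m,a)\to0$ in probability by Fact \ref{ft:free}. Covering
$\{\nu:d(\nu,\mu)\ge c\}$ by finitely many small balls, we recover the single
ring theorem under (A):
\begin{equation}\label{eq:ring}
\mu_{WB_m}\to\mu\quad\text{in probability.}
\end{equation}

We turn to the lower bound. The next lemma separates eigenvalues by small
rotations.

\begin{lemma}\label{lem:sep}
Suppose that the empirical measures of $\lambda_1,\ldots,\lambda_N$ (which may
depend on $N$) satisfy $\rho_N\leadsto\rho$, and that $\Sigma(\rho)>-\infty$.
Then there are $\xi_j$ of modulus one with $\frac1N\sum_j|\xi_j-1|^2\to0$ and
$$\liminf_{N\to\infty}\frac1{N^2}\sum_{j\ne l}
\log|\xi_j\lambda_j-\xi_l\lambda_l|\ge\Sigma(\rho).$$
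\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:sep}]
Let the $\xi_j$ be independent $r$-Poisson matrices of size one. Then
$$\E\log|z-\xi_j\lambda|=\log\max(|z-r\lambda|,|rz-\lambda|)
\ge\log((1-r)|\lambda|).$$
Together with \eqref{eq:poisson} this gives, for $j\ne l$,
\begin{align*}
\E\log|\xi_j\lambda_j-\xi_l\lambda_l|
&\ge\log\max\big(r|\lambda_j-\lambda_l|,(1-r)|\lambda_j|\big)\\
&\ge\log r+\log\max\big(|\lambda_j-\lambda_l|,(1-r)\kappa\big)
-\log^+(\kappa/|\lambda_j|).
\end{align*}
Let $X_N$ be the normalized double sum in the statement. Summing, and using
\eqref{eq:ui}, we get $\liminf\E X_N\ge\Sigma(\rho)+\log r$.

Since $X_N\le\log2$, this bound survives conditioning on any event whose
probability tends to one. By \eqref{eq:poisson} and Chebyshev's inequality,
$\{\frac1N\sum_j|\xi_j-1|^2\le3(1-r)\}$ is such an event. Choose a realization
in it for which $X_N$ is at least its conditional mean, and let $r\to1$ slowly.
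\end{proof}

The following lemma is the source of our examples. It moves the spectrum from
$\mu$ to $\nu$ without changing any singular value.

\begin{lemma}\label{lem:move}
Let $\mu$ be as in (A) and $\nu\preceq\mu$. Let $T$ be $L\times L$ contractions
with $\mu_T\leadsto\mu$ as $L\to\infty$. Then there are $D\in\U_L$ with
$\|D-I\|_2\to0$ and $\mu_{DT}\to\nu$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:move}]
Put $T$ in triangular form and multiply it by the diagonal unitary matrix given
by Lemma \ref{lem:sep}. We may then assume that its characteristic polynomial
$p$ has distinct non-zero roots $\lambda_j$, and that
$\liminf L^{-2}\sum_j\log|p'(\lambda_j)|\ge\Sigma(\mu)$.

Put $h_j=\Phi_\mu(\lambda_j)-\frac1L\log|p'(\lambda_j)|$. We have
$\frac1L\log|p'(\lambda_j)|\le\Phi^\kappa_{\mu_T}(\lambda_j)
+\frac1L\log\frac1\kappa$. Also $\Phi^\kappa_\mu\to\Phi_\mu$ uniformly on the
unit disc, by Dini's theorem. Hence $\min_jh_j\ge-o(1)$. The average of the
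$h_j$ is at most $o(1)$. So there is a set $J$ of $L-o(L)$ indices with
$\max_{j\in J}h_j\le o(1)$.

Choose non-zero points $(\zeta_j)_{j\in J}$ whose empirical measures converge
to $\nu$ in the sense of $\leadsto$. Initial segments of almost any i.i.d.\
sample from $\nu$ will do. Put $\zeta_j=\lambda_j$ for $j\notin J$, and
$\tilde p(z)=\prod_j(z-\zeta_j)$. By \eqref{eq:ui},
$\sum_{j\notin J}\log|\lambda_j|=o(L)$ and $\min_j|\lambda_j|=e^{-o(L)}$.
Since $\Phi^\kappa_\nu\le\Phi^\kappa_\mu$, we have
$\frac1L\log|\tilde p|\le\Phi_\mu+o(1)$ uniformly on the unit disc. Moreover
$\tilde p(\lambda_j)=0$ for $j\notin J$, and $\Phi_\nu(0)=\Phi_\mu(0)$.
Therefore
\begin{equation}\label{eq:res}
\max_j\Big|\frac{\tilde p(\lambda_j)}{\lambda_jp'(\lambda_j)}\Big|\le e^{o(L)},
\qquad \log\Big|\frac{\tilde p(0)}{p(0)}\Big|=o(L).
\end{equation}

Let $x_j$ be unit eigenvectors of $T$. Choose a unit vector $v$ with
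$|v^*x_j|\ge L^{-2}$ for all $j$; a uniformly random $v$ fails with probability
at most $L^{-2}$. Define
$$y=-\sum_j\frac{\tilde p(\lambda_j)}{\lambda_jp'(\lambda_j)\,v^*x_j}\,x_j,
\qquad S=I+yv^*.$$
By partial fractions,
$$\det(z-ST)=p(z)\big(1-v^*T(z-T)^{-1}y\big)
=p(z)\Big(1+\sum_j\frac{\tilde p(\lambda_j)}{p'(\lambda_j)(z-\lambda_j)}\Big)
=\tilde p(z).$$
In particular $\det S=\tilde p(0)/p(0)$. Since $S^{-1}=I-yv^*/\det S$, it
follows from \eqref{eq:res} that $\|S\|$ and $\|S^{-1}\|$ are at most
$e^{o(L)}$.

It remains to replace $S$ by a unitary matrix. Work in an orthonormal basis in
which $ST$ is upper triangular with diagonal $(\zeta_j)$. Write $S=CD$, where
$D$ is unitary and $C$ is upper triangular with positive diagonal $(c_j)$. Then
$DT=C^{-1}ST$ has the eigenvalues $\zeta_j/c_j$.

As $S$ is the identity on $v^\perp$, at most one of its singular values exceeds
$1$ and at most one is less than $1$. The matrix $C$ has the same singular
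values. Weyl's product inequalities for $C$ and $C^{-1}$ give
$$\sum_j|\log c_j|\le\log\|S\|+\log\|S^{-1}\|=o(L).$$
Hence $\mu_{DT}\to\nu$.

Finally, let $\omega_j$ be the eigenvalues of $D$. The singular values of $I+D$
are $|1+\omega_j|\le2\exp(-|1-\omega_j|^2/8)$. The matrix $C^{-1}=DS^{-1}$
differs from $D$ by a matrix of rank at most one and norm at most $e^{o(L)}$.
Using $\det(X+xw^*)=\det X+w^*\mathrm{adj}(X)\,x$ with $X=I+D$, we obtain
$$2^L\prod_jc_j^{-1/2}\le\prod_j(1+c_j^{-1})=\det(I+C^{-1})
\le2^Le^{o(L)}\exp\Big(-\frac18\sum_j|1-\omega_j|^2\Big).$$
Thus $\sum_j|1-\omega_j|^2=o(L)$, that is, $\|D-I\|_2\to0$.
\end{proof}

\begin{lemma}\label{lem:lower}
Assume (A), and let $\nu\preceq\mu$ and $\e>0$. Let $\Gamma_m\subset\U_m$ be
Borel sets of Haar measure at least $\frac12$. Let $\mathcal T_m$ be the set of
$W$ that are at $\|\cdot\|_2$-distance less than $\e$ from $\Gamma_m$ and
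satisfy $d(\mu_{WB_m},\nu)<\e$. Then, for Haar distributed $W$, we have
$\P(W\in\mathcal T_m)>0$ for large $m$, and
$$\liminf_{m\to\infty}m^{-2}\log\P(W\in\mathcal T_m)\ge-\J(\nu).$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
By \eqref{eq:ring} there are $W\in\Gamma_m$ with $\mu_{WB_m}\leadsto\mu$. Lemma
\ref{lem:move} then shows that the open set $\mathcal T_m$ is non-empty for
large $m$. For the second assertion we may assume $\Sigma(\nu)>-\infty$.

Let $\ell=\lfloor m^{1/4}\rfloor$, use Lemma \ref{lem:schur} with all
$L_i\in[\ell,2\ell]$, and put $T=DR_V$. The spectrum of $T_i$ is a sample
without replacement from that of $T$. So, by \eqref{eq:ring},
$\mu_{T_i}\to\mu$ in probability, uniformly in $i$. The variable
$\Phi_{\mu_{T_i}}(0)-\Phi_\mu(0)$ has mean
$\frac1m\log|\det B_m|-\Phi_\mu(0)\to0$. Its positive part is bounded, and
tends to zero in probability by upper semicontinuity. Hence it tends to zero in
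$L^1$, uniformly in $i$.

Let $\delta_m\to0$, and call the block $T_i$ \emph{good} if
$$d(\mu_{T_i},\mu)+|\Phi_{\mu_{T_i}}(0)-\Phi_\mu(0)|\le\delta_m .$$
Let $\mathcal G_m$ be the set of $(V,D)$ such that $W(V,D)\in\Gamma_m$ and the
good blocks have total size at least $(1-\delta_m)m$. If $\delta_m\to0$ slowly
enough, then $\mathcal G_m$ has probability at least $\frac13$ for large $m$.
On $\mathcal G_m$ we have $\mu_T\to\mu$ uniformly. So \eqref{eq:R} gives, for
every $V$,
\begin{equation}\label{eq:from}
\int\mathbf 1_{\mathcal G_m}(V,D)\,\RR(DR_V)\,dD\le e^{m^2(\Sigma(\mu)+o(1))}.
\end{equation}

Take any sequence $(V,D)\in\mathcal G_m$. Apply Lemma \ref{lem:move} to each
good block and leave the other blocks alone. We obtain $D_1\in\HH$ with
$\|D_1-I\|_2\to0$ and $\mu_{D_1T}\to\nu$. In fact $\mu_{D_1T}\leadsto\nu$,
because $|\det D_1T|=|\det B_m|$ and $\Phi_\nu(0)=\Phi_\mu(0)$.

Next apply Lemma \ref{lem:sep} to all $m$ eigenvalues of $D_1T$. The rotations
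are realized by a matrix $D_2\in\HH$ that is diagonal in Schur bases of the
blocks, and $\|D_2-I\|_2\to0$. Put $T'=D_2D_1T$. Pairs in the same block
contribute at most $2\ell m\log2$ to the double sum in that lemma. Therefore
$$\mu_{T'}\to\nu,\qquad\log\RR(T')\ge m^2(\Sigma(\nu)-o(1)).$$

To pass from this one matrix to a set of sufficient volume, let $P\in\HH$ have
independent $r$-Poisson blocks with $r=1-e^{-\ell^2}$. By Fact \ref{ft:hua},
its density is at most $\exp(2\ell m(\ell^2+1))=e^{o(m^2)}$. By
\eqref{eq:poisson},
$$\E\log\RR(PT')\ge\log\RR(rT')\ge m^2(\Sigma(\nu)-o(1)),\qquad
\E\|P-I\|^2\le2me^{-\ell^2}.$$
Thus the event $\{\|P-I\|\le e^{-\ell^2/3}\}$ has probability tending to one.
Since $\log\RR\le m^2\log2$, the first bound survives conditioning on it. On
this event, Fact \ref{ft:match} applied to each block gives
$d(\mu_{PT'},\mu_{T'})\le8e^{-\ell/6}$. Also
$$\|W(V,PD_2D_1D)-W(V,D)\|_2=\|PD_2D_1-I\|_2\to0 ,$$
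so $W(V,PD_2D_1D)\in\mathcal T_m$ for large $m$. By Jensen's inequality,
\begin{equation}\label{eq:to}
\int\mathbf 1_{\mathcal T_m}(W(V,D'))\,\RR(D'R_V)\,dD'
\ge e^{m^2(\Sigma(\nu)-o(1))}.
\end{equation}

This holds uniformly over all $V$ for which the left side of \eqref{eq:from} is
non-zero. Compare \eqref{eq:from} with \eqref{eq:to} and integrate against
$g(V)\,dV$. We get
$\P(W\in\mathcal T_m)\ge\frac13e^{-m^2(\Sigma(\mu)-\Sigma(\nu)+o(1))}$.
\end{proof}

We can now prove the results of Section 1.

\begin{proof}[Proof of Theorem \ref{thm:ld}]
The upper bound was noted after Lemma \ref{lem:upper}. For the lower bound let
$\nu\preceq\mu$ and $\Gamma_m=\{W:d_*(WB_m,a)<\e/2\}$. Its measure tends to one
by Fact \ref{ft:free}. By uniform continuity of $d_*$, the inequality
$d_*(WB_m,a)<\e$ holds on a $\|\cdot\|_2$-neighbourhood of $\Gamma_m$ whose
radius does not depend on $m$. Apply Lemma \ref{lem:lower}.
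\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\P_0$ be the law of $k$ independent Haar unitary matrices. For every
asymptotically free Haar tuple, $M$ converges in $*$-distribution to
$a=qu_1q\cdots qu_kq$, with the trace normalized on the range of $q$. Under
$\P_0$ the matrices $M$ and $WM$ have the same law, where $W$ is an independent
Haar unitary matrix. So $a$ is distributed as $ub$, where $\sigma$ is the law
of $|a|$. Its Brown measure is $\mu=\mu_k$, as computed in \cite{AB}.

By Fact \ref{ft:beta}, $\frac1m\log|\det A^{(i)}|^2$ has variance
$O(m^{-2}\log m)$, and its mean tends to
$\int_0^1\log\frac x{\alpha-1+x}\,dx$. This uses only the law of $U^{(i)}$.
Hence, whatever the joint law,
\begin{equation}\label{eq:det}
\frac1m\log|\det M|\to\frac k2\int_0^1\log\frac x{\alpha-1+x}\,dx
=\Phi_{\mu_k}(0)\quad\text{in probability.}
\end{equation}

(i) For $\delta_n\to0$ let $\mathcal D_n$ be the event that
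$d_*(M,a)\le\delta_n$ and $|\frac1m\log|\det M|-\Phi_{\mu_k}(0)|\le\delta_n$.
We claim that, for every $\nu\in\mathcal P$ and every $\e_n\to0$,
\begin{equation}\label{eq:P0}
\limsup_{n\to\infty}m^{-2}\log\P_0\big(\mathcal D_n,\ d(\mu_M,\nu)\le\e_n\big)
\le-\J(\nu).
\end{equation}
Indeed, replace $M$ by $WM$ and condition on $M=B$. Only those $B$ matter for
which some $WB$ satisfies the conditions defining $\mathcal D_n$. Any sequence
of such matrices satisfies (A), so Lemma \ref{lem:upper} gives \eqref{eq:P0}.

Now take an asymptotically free Haar tuple with LSD $\nu$. If $\delta_n$ and
$\e_n$ tend to zero slowly, the event $\mathcal E$ in \eqref{eq:P0} has
probability tending to one under its law $\P$. In particular it is non-empty,
so $\nu\preceq\mu_k$ by Lemma \ref{lem:upper}. The bound on $\MI_n$ follows
from \eqref{eq:P0} and the entropy inequality
\begin{equation}\label{eq:ent}
\MI_n\ge\P(\mathcal E)\log\frac1{\P_0(\mathcal E)}-\log2 .
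\end{equation}

(ii) Let $U=(U^{(1)},\ldots,U^{(k)})$ have law $\P_0$, and let $B$ be the
product of its blocks. For $W,G\in\U_m$ write $\widehat W=W\oplus I_{n-m}$, and
define
$$\Psi(U,W,G)=\big(\widehat G\widehat WU^{(1)},\,U^{(2)},\ldots,U^{(k-1)},\,
U^{(k)}\widehat G^*\big).$$
The product of the blocks of $\Psi$ is $GWBG^*$. Let $f(U,W)$ be the mean, over
Haar distributed $G$, of the $d_*$-distance from $(\Psi,Q)$ to
$(u_1,\ldots,u_k,q)$.

If $W$ and $G$ are Haar distributed and $U,W,G$ are independent, then $\Psi$
has law $\P_0$. So $\delta_n^2:=\E f(U,W)\to0$ by Fact \ref{ft:free}. By
Markov's inequality and \eqref{eq:det}, there are sets $\Omega_n$ with
$\P_0(\Omega_n)\to1$ and the following two properties. For $U\in\Omega_n$ the
set $\Gamma=\{W:f(U,W)\le\delta_n\}$ has Haar measure at least $\frac12$. For
any sequence $U\in\Omega_n$ the matrices $B$ satisfy (A).

The function $f$ is uniformly continuous in $W$ for $\|\cdot\|_2$, uniformly in
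$n$ and $U$. So Lemma \ref{lem:lower} and a diagonal argument give $\e_n\to0$
such that, for large $n$ and uniformly in $U\in\Omega_n$, the set
$$\mathcal T(U)=\{W:\ f(U,W)<\e_n,\ d(\mu_{WB},\nu)<\e_n\}$$
has positive Haar measure. If $\J(\nu)<\infty$, this measure is at least
$e^{-m^2(\J(\nu)+o(1))}$.

Given $U\in\Omega_n$, draw $W$ from Haar measure conditioned on
$\mathcal T(U)$. For other $U$ draw it from Haar measure. Draw a Haar unitary
$G$ independently of $(U,W)$, and consider $\Psi=\Psi(U,W,G)$.

The matrix $GW$ is independent of $U$, so the first $k-1$ members of $\Psi$ are
independent Haar unitary matrices. The matrix $G$ is independent of $U$, so the
same holds for the last $k-1$ members. Since $\E f(U,W)\to0$, the tuple is
asymptotically free, and its LSD is $\nu$ by construction.

If $\J(\nu)<\infty$, the law of $(U,W,G)$ has density at most
$e^{m^2(\J(\nu)+o(1))}$ with respect to the product of the Haar measures. The
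law of $\Psi$ then obeys the same bound with respect to $\P_0$. Hence
$\limsup\MI_n/m^2\le\J(\nu)$ in every case, and (i) gives the reverse
inequality for the lower limit.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) Choose $\delta_n\to0$ with $\P(\mathcal D_n)\to1$. By \eqref{eq:P0} and a
diagonal argument, each $\nu\ne\mu_k$ has a neighbourhood $\mathcal N$ with
$\P_0(\mathcal D_n,\,\mu_M\in\mathcal N)\le e^{-cm^2}$ for some $c>0$ and all
large $n$. Then \eqref{eq:ent} gives $\P(\mu_M\in\mathcal N)\to0$. The result
follows from the compactness of $\mathcal P$.

(iii) Let $\nu$ be uniform on the circle of radius $\exp\Phi_{\mu_k}(0)$. By
\eqref{eq:det} this is the stated radius. We have
$\Phi_\nu(z)=\max(\log|z|,\Phi_{\mu_k}(0))$, so $\nu\preceq\mu_k$ and
$\Sigma(\nu)=\Phi_{\mu_k}(0)$. Since
$\Sigma(\mu_k)=\iint\log\max(|z|,|w|)\,d\mu_k\,d\mu_k$,
$$\J(\nu)=\frac k2\int_0^1(2x-1)\log\frac x{\alpha-1+x}\,dx
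=\frac{k(\alpha-1)}2\Big(\alpha\log\frac\alpha{\alpha-1}-1\Big).$$

(ii) The inequality follows from Theorem \ref{thm:main}, \eqref{eq:J} and Fact
\ref{ft:energy}. If $\J(\nu)<\infty$ and $\nu_t=(1-t)\mu_k+t\nu$, then
$\nu_t\preceq\mu_k$ and
$$\J(\nu_t)=2t\int(\Phi_{\mu_k}-\Phi_\nu)\,d\mu_k-t^2\,\Sigma(\nu-\mu_k).$$
Taking $\nu$ from (iii) and letting $t\to0$ shows that the constant $\frac12$
is optimal.

Next choose a closed disc, not containing $0$, on which $\mu_k$ dominates a
positive multiple of Lebesgue measure. Move this part of the mass uniformly
onto a smaller concentric disc. The potential is unchanged outside the first
disc and does not increase inside it. The resulting $\nu$ has $\J(\nu)<\infty$.
For small $t>0$ the measure $\nu_t$ has $\J(\nu_t)\le\theta$, and it is not
rotationally invariant.
\end{proof}

\begin{remark}
In \cite[Theorem 1]{AB} the $i$th block may have size $n_i\times n_{i+1}$,
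where $m=n_1=n_{k+1}=\min_in_i$ and $n/n_i\to\alpha_i\in(1,\infty)$. Under
$\P_0$, successive QR decompositions and Fact \ref{ft:beta} give
$$\frac1m\log|\det M|\to\frac12\sum_{i=1}^k\int_0^1
\log\frac{\alpha_1/\alpha_i-1+x}{\alpha_1-1+x}\,dx$$
in probability. By the radial formula in that theorem, the limit is again
$\Phi_{\mu_k}(0)$. So the proof of Theorem \ref{thm:main}(ii) applies to
rectangular blocks, with $Q$ replaced by the family of truncating projections.
The proof of part (i) applies to those tuples for which
$\frac1m\log|\det M|\to\Phi_{\mu_k}(0)$ in probability. For rectangular blocks
this has to be assumed, because $|\det M|$ no longer factorizes over the
blocks.
\end{remark}

\end{document}
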